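\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\GF}{\mathrm{GF}}
\newcommand{\TGF}{\mathrm{TGF}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fN}{\mathfrak{N}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\xs}{\bar{x}}
\newcommand{\ys}{\bar{y}}
\newcommand{\zs}{\bar{z}}
\newcommand{\zero}{\mathsf{zero}}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\Bal}{\mathrm{Bal}}
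\newcommand{\Pos}{\mathrm{Pos}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cout}{\operatorname{out}}
\newcommand{\cin}{\operatorname{in}}
\renewcommand{\phi}{\varphi}

\title{The Equality-Free Guarded Fragment with Data Constraints:\\
A Classification of Binary Data Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fiuk showed that the equality-free Guarded Fragment ($\GF$) stays decidable, and keeps the finite model property, when data values are compared by nested equivalence relations. We determine which other ways of comparing data have these properties. A \emph{data domain} is any hereditary class of finite structures over a finite signature of arity at most two. A \emph{specification} is an equality-free sentence of $\GF$, or of the Triguarded Fragment, that may use the data relations anywhere, together with Datalog constraints on coloured data values. We prove that satisfiability of specifications is decidable if and only if the domain is labelled well-quasi-ordered. We also prove that specifications have the finite model property if and only if the domain is quantifier-free definable from boundedly many nested equivalences and unary predicates. The constraints are needed only for the two negative directions. In particular, the equality-free Triguarded Fragment is decidable modulo every equality-free universal theory over such a signature whose finite models are labelled well-quasi-ordered.
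\end{abstract}

\section{Introduction}\label{sec:intro}

The objects described by a database or an ontology usually carry data, such as a timestamp, a location, or a stage of a workflow. A logic sees these values through a few relations that compare them, and the relations obey fixed laws. Timestamps are linearly ordered, locations form a hierarchy, and workflow stages are composed in sequence and in parallel. A basic question about any decidable logic is which comparisons of this kind it can accommodate.

\paragraph*{Previous work.}
For the Guarded Fragment ($\GF$) of Andr\'eka, van Benthem, and N\'emeti~\cite{ABN98}, the early answers were negative: transitive relations already make it undecidable~\cite{Gra99,GMV99}. Decidability was regained by limiting where the distinguished symbols may appear, for instance only in guards~\cite{ST04}, or only under other guards~\cite{ABBV18}.

Fiuk~\cite{Fiu26a} recently showed that, once equality is dropped, no such limit is needed for \emph{nested equivalence relations} $E_1\subseteq E_2\subseteq\cdots$. The resulting logic is decidable and has the finite model property, and so does its triguarded extension. Two unrelated equivalences, on the other hand, give undecidability. His model construction is specific to equivalence classes. It leaves open which feature of nested equivalences is responsible for their good behaviour, and which other kinds of data share it.

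\subsection{Our Contribution}\label{sec:contribution}

We answer these questions for all data that are compared by finitely many unary and binary relations, in a setting where the input may also constrain the data. Decidability and the finite model property turn out to have different boundaries. Nested equivalences lie exactly on the second one.

\paragraph*{Logics.}
In $\GF$, quantification has the form $\exists\xs\,(\gamma\wedge\psi)$ or $\forall\xs\,(\gamma\to\psi)$, where the \emph{guard} $\gamma$ is an atom containing $\xs$ and all free variables of $\psi$. The guard may be omitted if $\psi$ has at most one free variable. In the \emph{Triguarded Fragment} ($\TGF$)~\cite{RS18}, it may be omitted if $\psi$ has at most two. Throughout, both logics are \emph{equality-free}. They allow constants, but no other function symbols.

\paragraph*{Data.}
Let $\tau$ be a finite signature of unary and binary relation symbols.

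\begin{definition}
A \emph{data domain} is a class $\cK$ of finite $\tau$-structures that is \emph{hereditary}, that is, closed under isomorphisms and induced substructures. A \emph{background} is a possibly infinite $\tau$-structure whose finite substructures all lie in $\cK$, expanded by finitely many unary predicates called \emph{colours}.
\end{definition}

The \emph{data symbols} are those of $\tau$, the colours, and a binary symbol $\sim$. All other symbols of a sentence are \emph{free} and may have any arity. A structure \emph{over} a background $\fD$ is a structure $\fA$ for the free symbols together with a surjection $\delta\colon A\to D$, which gives each element its data value. Symbols of $\tau$ and colours are evaluated on data values, and $a\sim b$ means $\delta(a)=\delta(b)$. Data atoms may occur anywhere in a sentence, including guards.

A \emph{constraint} is a rule $H\leftarrow B_1,\dots,B_n$ about data values. Its head $H$ is $\bot$ or an atom of an \emph{auxiliary} predicate. Each $B_i$ is an auxiliary atom or a literal over $\tau$, the colours, and $=$. Auxiliary predicates occur only in constraints. A background \emph{satisfies} a finite set $\Pi$ of constraints if this Datalog program does not derive $\bot$ on it. We call $\Pi$ \emph{flat} if it has no auxiliary predicates; it is then just a universal sentence.

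\begin{definition}
A \emph{specification} is a pair $(\phi,\Pi)$ of a $\TGF$ sentence and a finite set of constraints. A \emph{model} of it is a model of $\phi$ over a background that satisfies $\Pi$.
\end{definition}

\paragraph*{Decidability.}
A class of finite structures is \emph{labelled well-quasi-ordered} (\emph{labelled wqo}) if, for every finite set of labels, every infinite sequence $\fD_1,\fD_2,\dots$ of members with labelled elements has indices $i<j$ and a label-preserving embedding of $\fD_i$ into $\fD_j$. Our main result is the following. It makes no effectiveness assumption on $\cK$.

\begin{theorem}\label{thm:main}
Let $\cK$ be a data domain.
\begin{enumerate}
\item If $\cK$ is labelled wqo, then satisfiability of specifications over $\cK$ is decidable.
\item Otherwise, satisfiability and finite satisfiability are undecidable, already for constant-free $\GF$ sentences and one fixed set $\Pi$ of constraints.
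\end{enumerate}
In the second case, $\Pi$ can be chosen flat if $\cK$ has bounded clique-width or does not have half-graphs (see Section~\ref{sec:prelim}).
\end{theorem}

Some use of constraints in the second case is unavoidable, since requiring a binary relation to be an undirected graph adds nothing to $\GF$. The first case gives a result about ordinary satisfiability.

\begin{corollary}\label{cor:plain}
Let $T$ be an equality-free universal $\tau$-theory whose finite models are labelled wqo. It is decidable whether a given equality-free $\TGF$ sentence has a model satisfying $T$.
\end{corollary}
\begin{proof}
Let $\cK$ be the class of finite models of $T$, and let $\Pi$ be empty. A model of $T$ is a structure over its own $\tau$-reduct. Conversely, a structure over a background satisfies the same equality-free $\tau$-sentences as that background.
\end{proof}

\paragraph*{Finite models.}
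An \emph{$(h,r)$-hierarchy} for a $\tau$-structure consists of equivalences $E_1\subseteq\dots\subseteq E_h$ on its domain and a labelling with $r$ labels, such that the atomic type of any pair $(a,b)$ is determined by the labels of $a$ and $b$ and by which of $=,E_1,\dots,E_h$ relate them. A data domain is \emph{nested} if, for some $h$ and $r$, all its members have an $(h,r)$-hierarchy. For graphs, this is the notion of bounded shrub-depth~\cite{GHNOO19}.

\begin{theorem}\label{thm:fmp}
Let $\cK$ be a data domain. If $\cK$ is nested, then every satisfiable specification has a finite model. Otherwise, some specification consisting of a constant-free $\GF$ sentence and flat constraints is satisfiable but has no finite model.
\end{theorem}

Nested domains are labelled wqo, so data domains fall into three groups: decidable with finite models, decidable with infinity axioms, and undecidable. For the middle group we do not settle finite satisfiability, and we give no complexity bounds.

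\paragraph*{Method.}
A proof of decidability for the middle group cannot rely on small models. We first translate a sentence into a recursive condition on the background alone, in which the recursion passes through existential quantifiers only. We then move to an existentially closed background. There the well-quasi-order makes the recursion collapse to a first-order $\forall^*\exists^*$ sentence, whose satisfiability has finite certificates. The graph-theoretic inputs are theorems of Duron, M\"ahlmann, and Toru\'nczyk~\cite{DMT26}, of Dumas and Lopez~\cite{DL26}, and of Ossona de Mendez, Pilipczuk, and Siebertz~\cite{OPS22}. We state them where they are used.

\subsection{Overview of Technical Sections}

\noindent\emph{Section~\ref{sec:prelim}.} Fixes terminology and relates data domains to graph classes.

\noindent\emph{Section~\ref{sec:app}.} Applies the classification to concrete domains.

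\noindent\emph{Section~\ref{sec:lower}.} Proves the negative half of Theorem~\ref{thm:main}.

\noindent\emph{Section~\ref{sec:upper}.} Proves the positive half of Theorem~\ref{thm:main}.

\noindent\emph{Section~\ref{sec:fmp}.} Proves Theorem~\ref{thm:fmp}.

\noindent\emph{Sections~\ref{sec:related} and~\ref{sec:remarks}.} Discuss related work, uniformity, and open problems.

\section{Preliminaries}\label{sec:prelim}

We write $[n]$ for $\{1,\dots,n\}$. The domains of $\fA,\fD,\dots$ are $A,D,\dots$. Formulas that are evaluated directly in backgrounds may use equality. A formula is \emph{existential} if it is built from literals by $\wedge$, $\vee$, and $\exists$.

\paragraph*{Well-quasi-orders.}
We use three standard properties of a well-quasi-order. Every subset has finitely many minimal elements up to equivalence. Every increasing chain of upward-closed sets stabilises. Every downward-closed set is a finite union of \emph{ideals}, that is, of directed downward-closed sets. A structure with a distinguished $n$-tuple is called \emph{pointed}. It can be regarded as labelled by subsets of $[n]$.

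\begin{lemma}[Pouzet~\cite{Pou72}]\label{l:bounds}
A labelled wqo data domain is the class of finite models of a universal sentence.
\end{lemma}
\begin{proof}
Consider the minimal structures outside $\cK$ that have at least two elements. From each, delete one element $v$, and label every remaining $u$ by the atomic type of $(u,v)$. An embedding between two of the resulting labelled members of $\cK$ extends to the original structures, which are then isomorphic by minimality. So there are finitely many minimal structures, and we forbid them.
\end{proof}

\paragraph*{Graphs.}
Let $I=\{*,0\}\cup\tau$. For a finite $\tau$-structure $\fD$, let $G(\fD)$ be the graph on $D\times I$ with the following edges: $(a,*)$ is adjacent to $(a,i)$ for every $i\neq *$, and $(a,0)$ is adjacent to $(b,R)$ whenever $R(a,b)$ holds. Here a unary symbol is read as a subset of the diagonal. Let $\cG(\cK)$ be the class of induced subgraphs of the graphs $G(\fD)$ with $\fD\in\cK$. We say that $\cK$ has \emph{bounded clique-width} if $\cG(\cK)$ does.

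\begin{lemma}\label{l:coding}
$\cK$ is labelled wqo if and only if $\cG(\cK)$ is.
\end{lemma}
\begin{proof}
Given a labelled induced subgraph of $G(\fD)$, label $a\in D$ by the list of those $(a,i)$ that are present, with their labels. Embeddings of the labelled structures induce embeddings of the subgraphs. Conversely, given a labelled $\fD$, label $(a,i)$ by $i$ and the label of $a$. An embedding of these labelled graphs maps each star $\{a\}\times I$ onto such a star, and so induces an embedding of the structures.
\end{proof}

\paragraph*{Two obstructions.}
We say that $\cK$ \emph{has half-graphs} if, for some $R\in\tau$ and every $n$, some member has elements $a_1,\dots,a_n,b_1,\dots,b_n$ with $R(a_i,b_j)\Leftrightarrow i\le j$. We say that $\cK$ \emph{defines paths} if there is an existential formula $\varepsilon(x,y)$ over $\tau$ and finitely many colours such that, for every $n$, some coloured member has distinct elements $v_0,\dots,v_n$ with $\varepsilon(v_i,v_j)\Leftrightarrow|i-j|=1$.

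For a finite set $J$, let $\fD^J$ be the structure on $D\times J$ in which $\tau$ and $\sim$ are evaluated on first coordinates and unary predicates give the second coordinate. Note that $G(\fD)$ is quantifier-free definable in $\fD^I$.

\begin{lemma}\label{l:distance}
Suppose that one existential formula defines, in colourings of the structures $\fD^J$ with $\fD\in\cK$, undirected graphs with arbitrarily large finite distances. Then $\cK$ defines paths.
\end{lemma}
\begin{proof}
Mark a shortest path with $n$ vertices by a new colour. This path is induced. Join distinct $a,b\in D$ if some copies of them are consecutive on it. The new graph is existentially definable in $\fD$, using $|J|$ colours for each old one. It has degree at most $2|J|$ and a connected component with at least $n/|J|$ vertices. Its finite distances are therefore unbounded as $n$ grows, and its shortest paths are as required.
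\end{proof}

\section{Application to Concrete Data Domains}\label{sec:app}

A \emph{uniform sum} of $\fB$ and $\fC$ is a structure on their disjoint union that extends both, and in which every binary relation contains all or none of $B\times C$, and all or none of $C\times B$. The following is a well-known consequence of Kruskal's theorem~\cite{Kru60}.

\begin{proposition}\label{p:sums}
The class of $\tau$-structures built from one-element structures by uniform sums is labelled wqo.
\end{proposition}
\begin{proof}
Represent a labelled structure by its ordered binary parse tree, recording the kind of sum at each inner node. The relations between two leaves are determined by their order and by their least common ancestor. Hence tree embeddings induce embeddings of structures.
\end{proof}

Theorem~\ref{thm:main} therefore gives decidability when the data values carry any one of the following:
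\begin{itemize}
\item a fixed number of nested equivalences, or of nested total preorders;
\item a preorder whose quotient is series-parallel, for example a forest order of unbounded depth;
\item a graph without an induced four-vertex path;
\item two linear orders that avoid the permutation patterns $2413$ and $3142$.
\end{itemize}
Except for nested equivalences, all these domains have half-graphs, and so admit infinity axioms (Section~\ref{sec:infinity}). The case of nested equivalences also shows that every nested domain is labelled wqo, because there are only finitely many ways to determine atomic types from an $(h,r)$-hierarchy.

On the other side, the class of all partial orders defines paths, by comparability in a zigzag. So does the class of all pairs of equivalences, by their union.

\paragraph*{Example (Workflows).}
Suppose that every event carries the stage of a fork-join workflow at which it occurs. The stages form a series-parallel order $\preceq$ of unknown shape. The requirement that concurrent writes be merged later is the $\TGF$ sentence
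\begin{multline*}
\forall x,y\,\big((\mathrm{Write}(x)\wedge\mathrm{Write}(y)\wedge x\not\preceq y\wedge y\not\preceq x)\to{}\\
\exists z\,(\mathrm{Merges}(z,x,y)\wedge x\preceq z\wedge y\preceq z)\big).
\end{multline*}
Consistency of such requirements is decidable. So is the entailment of Boolean Datalog queries over $\preceq$ and colours, since a query fails to be entailed exactly when the corresponding specification is satisfiable.

\section{Undecidability}\label{sec:lower}

We show that a data domain that is not labelled wqo can store counters in tuples of data values.

\subsection{Counters}

Let $\zero(\xs)$ be a quantifier-free formula, and let $\inc(\xs,\ys)$ and $\dec(\xs,\ys)$ be existential formulas, all over $\tau$ and finitely many colours, with $|\xs|=|\ys|$. A word over $\{\inc,\dec\}$ is \emph{legal} if no prefix contains more letters $\dec$ than $\inc$. It is \emph{balanced} if, in addition, both letters occur equally often. A \emph{walk} along a word is a sequence of tuples in which consecutive tuples satisfy the corresponding letters. A \emph{zero tuple} is one that satisfies $\zero$.

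A background is \emph{faithful} if every walk from a zero tuple along a legal word ends in a zero tuple exactly when the word is balanced. We say that $\cK$ \emph{has counters} if the three formulas can be chosen so that, for every $n$, there is a finite faithful background in which every legal word of length at most $n$ has a walk from a zero tuple.

\begin{lemma}\label{l:counters}
If $\cK$ has counters, then satisfiability and finite satisfiability are undecidable for constant-free $\GF$ sentences and a fixed $\Pi$.
\end{lemma}
\begin{proof}
Let $\Pi$ consist of the following rules. Formulas in their bodies are unfolded by passing to disjunctive normal form.
\begin{align*}
\Bal(\xs,\xs)&\leftarrow\\
\Bal(\xs,\ys)&\leftarrow\Bal(\xs,\bar u),\ \inc(\bar u,\bar u'),\ \Bal(\bar u',\bar v),\ \dec(\bar v,\ys)\\
\Pos(\ys)&\leftarrow\zero(\xs),\ \inc(\xs,\bar u),\ \Bal(\bar u,\ys)\\
\Pos(\ys)&\leftarrow\Pos(\xs),\ \inc(\xs,\bar u),\ \Bal(\bar u,\ys)\\
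\bot&\leftarrow\zero(\xs),\ \Bal(\xs,\ys),\ \neg\zero(\ys)\\
\bot&\leftarrow\Pos(\xs),\ \zero(\xs)
\end{align*}
The predicate $\Bal$ describes walks along balanced words. The legal words are those of the form $b_0\,\inc\,b_1\cdots\inc\,b_m$ with all $b_i$ balanced. Hence a background satisfies $\Pi$ if and only if it is faithful.

Consider deterministic two-counter machines that start with empty counters and have two terminal states, one accepting and one rejecting. The machines that accept are recursively inseparable from those that reject. Given a machine $\mathbf M$, introduce a free predicate $P_q(\xs,\ys)$ for each state $q$. The sentence $\phi_{\mathbf M}$ has the conjuncts
\[
\exists\xs,\ys\,\big(P_{\rm start}(\xs,\ys)\wedge\zero(\xs)\wedge\zero(\ys)\big)
\qquad\text{and}\qquad
\forall\xs,\ys\,\big(P_{\rm reject}(\xs,\ys)\to\bot\big).
\]
For each non-terminal $q$ it also has a conjunct $\forall\xs,\ys\,(P_q(\xs,\ys)\to\psi_q)$. If $q$ increments the first counter and moves to $q'$, then $\psi_q$ is $\exists\xs'\,(\inc(\xs,\xs')\wedge P_{q'}(\xs',\ys))$. If $q$ moves to $q'$ when the first counter is zero, and otherwise decrements it and moves to $q''$, then $\psi_q$ is
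\[
\big(\zero(\xs)\wedge P_{q'}(\xs,\ys)\big)\vee\big(\neg\zero(\xs)\wedge\exists\xs'\,(\dec(\xs,\xs')\wedge P_{q''}(\xs',\ys))\big).
\]
The second counter is treated symmetrically. We write $\sim$ for $=$, and guard each existential block by a fresh predicate. The result is in $\GF$.

Suppose that $\mathbf M$ accepts in $n$ steps. The operations on each counter form a legal word of length at most $n$. Take a finite faithful background with walks along both words, and let $\delta$ be the identity. Let the $P_q$ record the run, and let the fresh guards be full relations. This is a finite model.

Conversely, in any model the conjuncts produce, step by step, two walks from zero tuples. By faithfulness, every zero test has the same outcome as in the run of $\mathbf M$. So if $\mathbf M$ rejects, there is no model. An algorithm for either problem would thus separate accepting machines from rejecting ones.
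\end{proof}

\subsection{Counters from Paths and Patterns}

\begin{lemma}\label{l:pathcounter}
If $\cK$ defines paths, then it has counters, and Lemma~\ref{l:counters} holds with a flat $\Pi$.
\end{lemma}
\begin{proof}
Give $v_i$ a new colour $C_{i\bmod 3}$, and mark $v_0$ by a colour $\zero$. Put
\[
\inc(x,y):=\varepsilon(x,y)\wedge\bigvee\nolimits_{i\in\mathbb Z_3}\big(C_i(x)\wedge C_{i+1}(y)\big),
\qquad \dec(x,y):=\inc(y,x).
\]
Then $\inc$ is the successor relation of the path. Let $\Pi$ say that every element has at most one $\inc$-predecessor, and that zero elements have none. These constraints are flat and hold in the coloured structures above. They also imply faithfulness. Indeed, by induction, a walk from a zero element along a legal word with $m$ more letters $\inc$ than $\dec$ ends at an element that is reached from a zero element by exactly $m$ steps of $\inc$. So this $\Pi$ can replace the one in the proof of Lemma~\ref{l:counters}.
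\end{proof}

The second source of counters is a family of graphs due to Brignall and Cocks~\cite{BC23}. We use the formulation of~\cite[Definition~3.1]{DMT26}. An \emph{$(m,r)$-pattern} is a graph on $[m]\times[r]$, where $(i,j)$ is said to lie in \emph{row} $i$ and \emph{layer} $j$, with the following properties.
\begin{itemize}
\item Each layer is a clique or an independent set.
\item Two distinct non-consecutive layers are fully adjacent or fully non-adjacent.
\item For consecutive layers $j,j'$, there is a relation ${\bowtie}\in\{=,\neq,\le,\ge,<,>\}$ such that $(i,j)$ is adjacent to $(i',j')$ exactly when $i\bowtie i'$.
\end{itemize}
A hereditary graph class is \emph{pattern-free} if, for some $m$ and $r$, it contains no $(m,r)$-pattern. The edges between distant layers may be arbitrary, so we represent a layer by a \emph{pair} of its vertices. Distant layers cannot tell the two apart.

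\begin{lemma}\label{l:patterncounter}
If $\cG(\cK)$ is not pattern-free, then $\cK$ has counters.
\end{lemma}
\begin{proof}
Take an induced $(n+2,n+1)$-pattern in some $G(\fD)$. Colour its vertices by their layer modulo $3$, and mark the first layer. Let $\zero(xx')$ say that $x$ and $x'$ lie in the first layer. Let $\inc(xx',yy')$ say that, for some $i\in\mathbb Z_3$, both $x,x'$ have colour $i$, both $y,y'$ have colour $i+1$, and each of $y,y'$ is adjacent to exactly one of $x,x'$. Define $\dec$ in the same way with $i-1$.

Suppose that $x,x'$ lie in layer $j$. A vertex of another layer that distinguishes them lies in layer $j+1$ or $j-1$, and its colour tells which. So $\inc$ and $\dec$ lead to pairs in these two layers, respectively. This proves faithfulness.

Now let the rows of $x,x'$ be at distance $d\ge2$, and consider a neighbouring layer. If $\bowtie$ is $=$ or $\neq$, then its vertices in the same two rows distinguish $x$ from $x'$. Otherwise, its vertices in $d$ consecutive rows do. In both cases we can move to a pair whose rows are at distance at least $d-1$. Starting from rows $1$ and $n+2$, we can thus follow every legal word of length at most $n$.

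It remains to move from $G(\fD)$ to $\fD$. For large $n$ we have $|D|\ge2$. Let a tuple $(a,e,(e_i)_{i\in I})$ over $D$ \emph{code} the vertex $(a,i)$ if $i$ is the only index with $e_i=e$. Every vertex has a code. With $|I|$ colours for each old one, the three formulas translate into quantifier-free formulas that hold only of codes.
\end{proof}

\subsection{Finding Paths}

For disjoint vertex sets $L,R$ of a graph $G$, let $\rk(L,R)$ be the rank of their adjacency matrix over the two-element field. A set $X$ is \emph{well-linked} if $\rk(Z,V(G)\setminus Z)\ge\min(|X\cap Z|,|X\setminus Z|)$ for every $Z\subseteq V(G)$.

\begin{fact}\label{f:graphs}
Let $\cG$ be a hereditary class of finite graphs.
\begin{enumerate}
\item {\rm\cite[Theorems~5 and~6]{DL26}} If $\cG$ has bounded clique-width and is not labelled wqo, then it defines paths.
\item {\rm\cite[Theorem~5.2 and Proposition~6.3]{OS06}} If $\cG$ has unbounded clique-width, then its members have arbitrarily large well-linked sets.
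\item {\rm\cite[Lemma~5.1]{DMT26}} If $\cG$ is pattern-free, then there are $k$ and $f\colon\N\to\N$ with the following property. For every $m$, every $G\in\cG$, and every set $X$ of at least $f(m)$ vertices, there is a partition $P_1,\dots,P_m$ of $V(G)$ into parts that all meet $X$, such that $\rk(P_{<\alpha},P_{>\alpha})\le k$ for all $\alpha\in[m]$. Here $P_{<\alpha}$ and $P_{>\alpha}$ are the unions of the earlier and of the later parts.
\end{enumerate}
\end{fact}

Like the proof of~\cite[Theorem~5.3]{DMT26}, the next proof starts by applying the last item to a well-linked set.

\begin{lemma}\label{l:findpaths}
If $\cG(\cK)$ is pattern-free and has unbounded clique-width, then $\cK$ defines paths.
\end{lemma}
\begin{proof}
Take $k$ from Fact~\ref{f:graphs}(3) and put $K=2^k$. Let $n$ be large, and let $m$ be large in terms of $n$ and $K$. Choose $G\in\cG(\cK)$, a well-linked set $X$, and a partition $P_1,\dots,P_m$ by Fact~\ref{f:graphs}(2,3).

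\smallskip\noindent\emph{Distant vertices.}
The vertices of $P_{<\alpha}$ have at most $K$ different neighbourhoods in $P_{>\alpha}$. Number these neighbourhoods to obtain $c_\alpha\colon P_{<\alpha}\to[K]$. For $\alpha<\beta$ we have $P_{>\beta}\subseteq P_{>\alpha}$, so some map $e_{\alpha\beta}\colon[K]\to[K]$ satisfies $c_\beta=e_{\alpha\beta}\circ c_\alpha$ on $P_{<\alpha}$. By Ramsey's theorem, there are $\alpha_1<\dots<\alpha_n$ for which all these maps equal one map $e$. The \emph{block} of a vertex $x\in P_\alpha$ is the number $b(x)$ of indices $i$ with $\alpha_i\le\alpha$. For $b(x)=i$, put
\[
\cout(x)=e\big(c_{\alpha_{i+1}}(x)\big),\qquad
\cin(x)=\{c_{\alpha_{i-1}}(u)\mid u\in P_{<\alpha_{i-1}}\text{ is adjacent to }x\},
\]
choosing arbitrary values when an index is out of range. Then $c_{\alpha_j}(x)=\cout(x)$ for all $j\ge i+2$. Hence, whenever $b(y)\ge b(x)+3$,
\begin{equation}\label{eq:far}
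x\text{ is adjacent to }y\iff\cout(x)\in\cin(y).
\end{equation}
We use the pairs $(\cout(x),\cin(x))$ as colours. Their number does not depend on $n$.

\smallskip\noindent\emph{A long directed path.}
For distinct vertices, draw an arc $x\to y$ if~\eqref{eq:far} fails. This relation is quantifier-free definable, and an arc raises the block by at most $2$. Choose $W_1\subseteq X$ with one vertex in each of the blocks $1,\dots,K+1$, and $W_2\subseteq X$ with one vertex in each of the blocks $n-K,\dots,n$. Let $Z$ be the set of vertices reachable from $W_1$. Since~\eqref{eq:far} holds for all $x\in Z$ and $y\notin Z$, we have $\rk(Z,V(G)\setminus Z)\le K$. As $X$ is well-linked, $Z$ meets $W_2$. A shortest directed path $v_0,v_1,\dots$ from $W_1$ to $W_2$ has length at least $(n-2K-1)/2$. It has no arc $v_i\to v_j$ with $j>i+1$, but it may have backward arcs.

\smallskip\noindent\emph{An undirected path.}
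Consider these paths for all $n$. Let $\Gamma$ be an inclusion-minimal set of colours such that arbitrarily long subpaths use only colours from $\Gamma$. By minimality, there is $\ell$ such that any $\ell$ consecutive vertices of such a subpath show every colour of $\Gamma$. Mark one long subpath of this kind.

Call the colours of $x$ and $y$ a \emph{skew pair} if exactly one of $\cout(x)\in\cin(y)$ and $\cout(y)\in\cin(x)$ holds. In that case, exactly one of the arcs $x\to y$ and $y\to x$ is present. Otherwise, both or neither are. If $\Gamma$ contains no skew pair, then the arcs between marked vertices form an undirected path, and Lemma~\ref{l:distance} applies.

Suppose that $\Gamma$ contains a skew pair. Join two distinct marked vertices if they lie on a common directed cycle of at most $2\ell+1$ marked vertices. This relation is existential and symmetric. Since an arc raises the index by at most one, the indices of joined vertices differ by at most $2\ell$. Now let $v_i$ be at least $\ell$ steps from both ends of the subpath. There are $s,t$ with $i-\ell\le s<i<t\le i+\ell$ such that $v_s$ and $v_t$ carry the skew pair. There is no arc $v_s\to v_t$, so there is an arc $v_t\to v_s$. Thus $v_i$ and $v_{i+1}$ are joined. The resulting graphs have arbitrarily large finite distances, and Lemma~\ref{l:distance} applies again.
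\end{proof}

\paragraph*{Proof of the negative half of Theorem~\ref{thm:main}.}
Suppose that $\cK$ is not labelled wqo. By Lemma~\ref{l:coding}, neither is $\cG(\cK)$. If the clique-width is bounded, then $\cK$ defines paths by Fact~\ref{f:graphs}(1) and Lemma~\ref{l:distance}, where a colour selects the relevant induced subgraph of $G(\fD)$. If it is unbounded, then Lemma~\ref{l:patterncounter} or Lemma~\ref{l:findpaths} applies. In all cases, Lemmas~\ref{l:counters} and~\ref{l:pathcounter} give undecidability.

The constraints are flat whenever $\cK$ defines paths. We have just seen this for bounded clique-width. If $\cK$ does not have half-graphs, it follows from Lemma~\ref{l:nested} below, because $\cK$ is not nested.\qed

\section{Decidability}\label{sec:upper}

\subsection{Elimination of Free Symbols}

\begin{definition}
A \emph{system} is a sentence over $\tau$, colours, and additional \emph{recursive} predicates that is a conjunction of clauses
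\[
\forall\zs\;\theta(\zs)\qquad\text{or}\qquad\forall\zs\,\big(X(\zs)\to\theta(\zs)\big).
\]
Here $X$ is a recursive predicate, $\theta$ is existential, and recursive predicates occur only positively in $\theta$. Colours may occur with either sign.
\end{definition}

The next lemma holds for arbitrary backgrounds. It is a type-based satisfiability criterion in the style of~\cite{Gra99,Fiu26a}, in which each type is recorded together with the data values on which it is realised.

\begin{lemma}\label{l:elimination}
From a $\TGF$ sentence $\phi$ one can compute finitely many systems such that, for every background $\fD$, the sentence $\phi$ has a model over $\fD$ if and only if some expansion of $\fD$ by further colours and recursive predicates satisfies one of them.
\end{lemma}
\begin{proof}
Put $\phi$ in negation normal form and name its quantified subformulas by fresh free predicates. This standard step does not change the backgrounds over which there is a model. It yields a conjunction of sentences $\forall\xs\,\exists\ys\;\psi$ with $\psi$ quantifier-free. In each of them, either $|\xs|\le2$, or $\psi$ is an implication whose premise is a free atom with exactly the variables $\xs$. Let $w\ge2$ bound the number of variables in a conjunct.

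An element is \emph{unnamed} if it interprets no constant. An \emph{$n$-type} assigns truth values to all atoms built from free predicates, constants, and $z_1,\dots,z_n$. We define one system for each $0$-type $\pi$, and consider only $n$-types with $n\le w$ that extend $\pi$. For each such type $p$, introduce an $n$-ary predicate $X_p$. It is a colour if $n=1$ and recursive if $n\ge2$; we read $X_\pi$ as true. For each constant $c$, introduce a colour $P_c$. The clauses are as follows.
\begin{itemize}
\item[(S1)] Each $P_c$ holds of exactly one element, and $\forall z\,\bigvee_\alpha X_\alpha(z)$, where $\alpha$ ranges over $1$-types.
\item[(S2)] $\forall z_1,z_2\,\big(X_\alpha(z_1)\wedge X_\beta(z_2)\to\bigvee_pX_p(z_1,z_2)\big)$ for all $1$-types $\alpha,\beta$. Here $p$ ranges over the $2$-types that induce $\alpha$ and $\beta$.
\item[(S3)] $\forall\zs\,\big(X_p(\zs)\to X_q(\zs')\big)$, whenever $\zs'$ is a tuple of distinct variables from $\zs$ on which $p$ induces $q$.
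\item[(S4)] For every conjunct $\forall\xs\,\exists\ys\,\psi$, every type $p(\zs)$, and every substitution $f$ that maps $\xs$ to constants and variables of $\zs$ and uses all of $\zs$:
\[
\forall\zs\,\Big(X_p(\zs)\to\exists\ys\,\bigvee\nolimits_{q\supseteq p}\big(X_q(\zs,\ys)\wedge\psi^{f,q}\big)\Big).
\]
Here $q$ ranges over types in the variables $\zs\ys$. To obtain $\psi^{f,q}$ from $\psi$, apply $f$, evaluate the free atoms according to $q$, replace $\sim$ by $=$, and replace each remaining constant $c$ by an existentially quantified element of $P_c$.
\end{itemize}

\noindent\emph{Completeness.}
Let $\fA$ be a model over $\fD$. Replace its domain by $A\times\N$, evaluate all atoms and $\delta$ on first coordinates, and interpret the constants by distinct copies of their old values. This preserves equality-free formulas. Let $\pi$ be the $0$-type of the model, and put $P_c=\{\delta(c)\}$. Let $X_p$ consist of the tuples $\delta(\bar a)$, where $\bar a$ is a tuple of distinct unnamed elements of type $p$. All clauses hold, because any elements, and in particular any witnesses, can be replaced by fresh distinct unnamed copies.

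\smallskip\noindent\emph{Soundness.}
Suppose that an expansion of $\fD$ satisfies the system for $\pi$. Call a tuple of distinct unnamed elements \emph{covered} if it has length at most two, or if all its elements occur in one true free atom. We build a chain $\fA_0\subseteq\fA_1\subseteq\cdots$ over $\fD$ with the following invariant: if $\bar a$ is covered and has type $p$, then $X_p(\delta(\bar a))$ holds.

The structure $\fA_0$ contains the constants, with $0$-type $\pi$ and with $\delta(c)\in P_c$. For every $1$-type $\alpha$ and every $d\in X_\alpha$, it has one unnamed element of type $\alpha$ and value $d$. By (S1), $\delta$ is onto. Every pair of unnamed elements gets a $2$-type from (S2), and all other atoms are false.

To obtain $\fA_{s+1}$, consider every conjunct and every assignment of $\xs$ in $\fA_s$ whose unnamed elements form a covered tuple $\bar a$. By the invariant, (S4) supplies a type $q$ extending the type of $\bar a$, and data values for $\ys$. Add fresh elements $\bar b$ with these values, and give $\bar a\bar b$ the type $q$. Different requirements use disjoint fresh elements, so these choices do not conflict. By (S3), the invariant holds for all tuples inside $\bar a\bar b$, including single elements. We can therefore use (S2) to give a $2$-type to every pair of unnamed elements that still lacks one. All other new atoms are false. The invariant is preserved.

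In the union of the chain, every assignment of $\xs$ either falsifies the premise of its conjunct, or is covered and has received witnesses. So the union is a model of $\phi$ over $\fD$.
\end{proof}

\subsection{Elimination of Recursion}

In this subsection and in Lemma~\ref{l:ae}, colours are counted as part of $\tau$, and $T$ is a universal $\tau$-sentence whose finite models are labelled wqo.

A model $\fN$ of a universal theory $U$ is \emph{existentially closed} if every existential formula with parameters in $\fN$ that holds in some model of $U$ extending $\fN$ already holds in $\fN$. Every consistent universal theory has such a model~\cite{Hod93}. The \emph{existential type} of a tuple is the set of existential $\tau$-formulas that it satisfies. The next lemma goes back to Pouzet~\cite{Pou72}; we include a proof.

\begin{lemma}\label{l:types}
Let $U$ be a universal $\tau$-theory containing $T$, and let $\fN$ be an existentially closed model of $U$. For every $n$, the $n$-tuples of $\fN$ have finitely many existential types. The tuples of each type form an existentially definable set.
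\end{lemma}
\begin{proof}
Call $\bar a$ and $\bar b$ \emph{compatible} if $\eta(\zs)\wedge\eta'(\zs)$ is consistent with $U$ for all existential $\eta$ true of $\bar a$ and $\eta'$ true of $\bar b$. Compatible tuples have the same existential type. Indeed, let $\eta'$ be true of $\bar b$. By compactness, $\eta'(\bar a)$ is consistent with $U$ and the diagram of $\fN$. It therefore holds in $\fN$. The other inclusion is symmetric.

The finite models of $U$ with a distinguished $n$-tuple are well-quasi-ordered, and so form a finite union of ideals. The finite pointed substructures of $(\fN,\bar a)$ form a directed set, which must lie within one of these ideals. Tuples assigned to the same ideal are compatible. Hence there are finitely many types.

If the type of $\bar a$ is contained in that of $\bar b$, the two tuples are compatible. Thus distinct types are incomparable. To define a type, choose for every other type a formula that belongs to the first but not to the second, and take the conjunction.
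\end{proof}

The following is the central step of the proof.

\begin{lemma}\label{l:collapse}
Let $\Theta$ be a system. If $T\wedge\Theta$ has a model, then it has one in which every recursive predicate is defined by an existential $\tau$-formula.
\end{lemma}
\begin{proof}
Let $\fM\models T\wedge\Theta$, let $U$ be the set of universal $\tau$-sentences true in $\fM$, and let $\fN$ be an existentially closed model of $U$. Since $\fN\models U$, the diagram of $\fN$ is consistent with the complete theory of $\fM$. After replacing $\fM$ by an elementarily equivalent structure, we may assume that its $\tau$-reduct extends $\fN$.

For $\bar b$ in $\fM$ and $\bar a$ in $\fN$, write $\bar b\leadsto\bar a$ if every existential $\tau$-formula true of $\bar b$ in $\fM$ is true of $\bar a$ in $\fN$. Because $\fN$ is existentially closed, $\bar a\leadsto\bar a$ for every $\bar a$ in $\fN$. For each recursive predicate, define
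\[
X^{\fN}=\{\bar a\mid\bar b\leadsto\bar a\text{ for some }\bar b\in X^{\fM}\}.
\]
Membership in this set depends only on the existential type of $\bar a$. By Lemma~\ref{l:types}, it is existentially definable.

Let $\theta$ be existential and positive in the recursive predicates. We claim that
\begin{equation}\label{eq:transfer}
\bar b\leadsto\bar a\ \text{ and }\ \fM\models\theta(\bar b)\quad\text{imply}\quad\fN\models\theta(\bar a).
\end{equation}
Put $\theta$ in prenex form, and let $\bar c$ be witnesses in $\fM$. For every existential $\tau$-formula $\eta$ true of $\bar b\bar c$, we have $\fN\models\exists\ys\,\eta(\bar a,\ys)$. These formulas $\eta$ are closed under conjunction, and the tuples $\bar a\bar d$ have only finitely many existential types. So a single $\bar d$ works for all of them, that is, $\bar b\bar c\leadsto\bar a\bar d$. The relation $\leadsto$ passes to corresponding subtuples, also with repeated entries. It therefore preserves $\tau$-literals and, by the definition of $X^{\fN}$, recursive atoms. This proves~\eqref{eq:transfer}.

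A clause $\forall\zs\,\theta$ now holds in $\fN$ by~\eqref{eq:transfer}, applied to $\bar a\leadsto\bar a$. For a clause $\forall\zs\,(X(\zs)\to\theta)$ and a tuple $\bar a\in X^{\fN}$, apply~\eqref{eq:transfer} to some $\bar b\in X^{\fM}$ with $\bar b\leadsto\bar a$.
\end{proof}

Substituting existential definitions for the recursive predicates turns a system into a $\forall^*\exists^*$ sentence over $\tau$. The satisfiability of such a sentence has a finite certificate.

\begin{lemma}\label{l:ae}
Let $\psi$ be a quantifier-free $\tau$-formula. Then $T\wedge\forall\xs\,\exists\ys\,\psi$ is satisfiable if and only if there is a universal $\tau$-sentence $U$ such that $T\wedge U$ has a one-element model and the following holds.
\begin{itemize}
\item[$(\dagger)$] For every finite $\fB\models T\wedge U$ and every $\bar b$ in $\fB$, some model of $T\wedge U$ extends $\fB$ by at most $|\ys|$ elements and satisfies $\exists\ys\,\psi(\bar b,\ys)$.
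\end{itemize}
\end{lemma}
\begin{proof}
Given $U$, start from a one-element model and apply $(\dagger)$ repeatedly, so that every tuple is eventually treated. The union of this chain is a model.

Conversely, let $\fM$ be a model. Up to isomorphism, there are finitely many minimal finite models of $T$ that do not embed into $\fM$. Let $U$ forbid them. The finite models of $T\wedge U$ are exactly the finite structures that embed into $\fM$. Adding witnesses from $\fM$ gives $(\dagger)$.
\end{proof}

\subsection{Decision Procedure}

\begin{fact}\label{f:mso}
\leavevmode
\begin{enumerate}
\item {\rm\cite[Theorem~1.3]{DMT26}} Every hereditary labelled wqo class of finite graphs has bounded clique-width.
\item {\rm\cite{CE12}} Given $k$ and a sentence of monadic second-order logic (MSO), it is decidable whether the sentence holds in all finite graphs of clique-width at most $k$.
\end{enumerate}
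\end{fact}

\paragraph*{Proof of the positive half of Theorem~\ref{thm:main}.}
Let $\cK$ be labelled wqo. Fix a universal axiomatisation $T_0$ of $\cK$, by Lemma~\ref{l:bounds}. Fix also a bound $k$ on the clique-width of $\cG(\cK)$, by Lemma~\ref{l:coding} and Fact~\ref{f:mso}(1). Let $(\phi,\Pi)$ be the input.

\smallskip\noindent\emph{Removing the constraints.}
The tuples that $\Pi$ derives for an auxiliary predicate within $s$ rounds are defined by a computable existential formula. As $s$ grows, these formulas define an increasing chain of upward-closed sets of pointed coloured members of $\cK$. So for some $s$, round $s+1$ adds nothing for any predicate on any finite background. That round $s+1$ adds something on a model of $T_0$ is a relational $\exists^*\forall^*$ sentence. Such sentences have the finite model property and decidable satisfiability. We can therefore compute $s$, and it works for infinite backgrounds too. Substituting the formulas for round $s$ into the rules with head $\bot$ turns $\Pi$ into a universal sentence. Let $T$ be its conjunction with $T_0$.

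\smallskip\noindent\emph{Two searches.}
By Lemma~\ref{l:elimination}, it remains to decide whether $T\wedge\Theta$ is satisfiable, for a given system $\Theta$. The finite models of $T$, with the colours of $\Theta$, are labelled wqo. We run two searches in parallel. The first looks for a first-order refutation of $T\wedge\Theta$. The second looks for existential definitions of the recursive predicates, together with a sentence $U$ as in Lemma~\ref{l:ae} for the resulting $\forall^*\exists^*$ sentence. By the completeness theorem and Lemmas~\ref{l:collapse} and~\ref{l:ae}, exactly one of the two objects exists.

\smallskip\noindent\emph{Checking a certificate.}
We must be able to test $(\dagger)$. All symbols have arity at most two. An extension of $\fB$ by at most $|\ys|$ elements is therefore described by the structure on the new elements, for which there are finitely many choices, and by their in- and out-neighbourhoods, which are subsets of $B$. So $(\dagger)$ says that a computable MSO sentence holds in all finite models of $T\wedge U$.

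Translate this statement to graphs. The translation says that, for every partition of the vertices into sets indexed by $I$ that presents the graph as some $G(\fB)$, and for every colouring of $\fB$ that satisfies $T\wedge U$, the sentence holds in $\fB$. It is again in MSO. All relevant graphs have clique-width at most $k$, so Fact~\ref{f:mso}(2) decides $(\dagger)$.\qed

\section{Finite Model Property}\label{sec:fmp}

\subsection{Nested Domains}

We use a standard pruning argument for trees of bounded height; compare~\cite{GH15} and the truncations of~\cite{Fiu26a}.

Let $H$ be a set with equivalences $E_1\subseteq\dots\subseteq E_h$ and a labelling by $r$ labels, and fix $m\ge1$. Let $E_0$ be equality, and let $E_{h+1}$ be the full relation. The \emph{sort} of an $E_0$-class is its label. The sort of an $E_{j+1}$-class records how many $E_j$-classes of each sort it contains, counted up to $m$. The \emph{refined label} of an element is the list of the sorts of its classes. The number of refined labels is bounded in terms of $h$, $r$, and $m$. Two tuples are \emph{similar} if they have the same refined labels and the same pattern of relations $E_0,\dots,E_h$.

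Define a finite set $H'\subseteq H$ from the top down. Keep the class $H$. In each kept $E_{j+1}$-class, keep $m$ of its $E_j$-classes of each sort, or all of them if there are fewer. Let $H'$ be the union of the kept $E_0$-classes.

\begin{lemma}\label{l:prune}
Let $\bar a$ and $\bar b$ be similar tuples of length less than $m$, and let $a\in H$. Then there is $b\in H$ such that $\bar aa$ and $\bar bb$ are similar. If $\bar b$ lies in $H'$, then $b$ can be chosen in $H'$.
\end{lemma}
\begin{proof}
Let $j$ be least such that $a\mathrel{E_j}a_i$ for some $i$; for empty tuples take $j=h+1$. If $j=0$, take $b=b_i$. Otherwise, let $C$ and $C'$ be the $E_j$-classes of $a$ and $b_i$, both equal to $H$ if $j=h+1$. They have the same sort. Let $s$ be the sort of the $E_{j-1}$-class of $a$, and let $t<m$ be the number of $E_{j-1}$-classes of sort $s$ in $C$ that meet $\bar a$. Exactly $t$ such classes in $C'$ meet $\bar b$.

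The class $C$ contains at least $t+1$ classes of sort $s$, and hence so does $C'$. If $\bar b$ lies in $H'$, then at least $t+1$ of those in $C'$ are kept. Choose one that avoids $\bar b$, and descend in it along the sorts listed in the refined label of $a$. Use kept classes throughout if $\bar b$ lies in $H'$. We arrive at the required $b$.
\end{proof}

\paragraph*{Proof of the positive half of Theorem~\ref{thm:fmp}.}
Let $\cK$ be nested, and let $(\phi,\Pi)$ have a model over $\fD$. By Lemma~\ref{l:elimination}, an expansion of $\fD$ satisfies one of the systems $\Theta$ for $\phi$. By compactness, $\fD$ has an $(h,r)$-hierarchy. Add all colours to its labels, and let $m$ bound the number of variables in the clauses of $\Theta$, written in prenex form. Let $\fD'$ be the finite substructure obtained by pruning. It satisfies $\Pi$, since constraints are preserved under substructures.

Interpret each recursive $X$ in $\fD'$ by the tuples that are similar to some tuple of $X^{\fD}$. Let $\theta$ be the existential formula of a clause. If $\theta(\bar a)$ holds in $\fD$ and $\bar b$ is a similar tuple in $\fD'$, then Lemma~\ref{l:prune} transfers the witnesses, so $\theta(\bar b)$ holds in $\fD'$. Hence $\fD'\models\Theta$, and $\phi$ has a model over $\fD'$.

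Finally, introduce a free unary predicate $V_d$ for each $d\in D'$, and state that these predicates partition the domain into non-empty sets. Replace every data atom of $\phi$ by the Boolean combination of atoms $V_d$ that describes it in $\fD'$. A data guard has at most two variables, so the result is an ordinary satisfiable $\TGF$ sentence. By the finite model property of equality-free $\TGF$~\cite{KR21}, it has a finite model. That model is a finite model of $\phi$ over $\fD'$.\qed

\subsection{Infinity Axioms}\label{sec:infinity}

A bipartite graph is \emph{semi-induced} in $G$ if it consists of all edges of $G$ between two disjoint vertex sets. A \emph{cograph of height $h$} is a graph on the leaves of a rooted tree of height $h$ in which adjacency depends only on the least common ancestor. A \emph{bi-cograph} is defined in the same way, for pairs on opposite sides of a bipartition.

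\begin{fact}[\cite{OPS22}]\label{f:cosplit}
Suppose that the graphs of a class exclude some half-graph, some path, and the bipartite complement of some path as semi-induced subgraphs. Then, for some $\ell$ and $h$, each of them has a vertex partition into at most $\ell$ parts such that every part induces a cograph, and every two parts semi-induce a bi-cograph, of height at most $h$.
\end{fact}

In~\cite{OPS22}, this is used to define paths by first-order formulas in every class of unbounded shrub-depth. We follow the same route, keeping the formulas existential.

\begin{lemma}\label{l:nested}
If $\cK$ neither has half-graphs nor defines paths, then it is nested.
\end{lemma}
\begin{proof}
For $\fD\in\cK$ and a binary $R\in\tau$, consider the bipartite graph on $D\times\{0,1\}$ that joins $(a,0)$ to $(b,1)$ when $R(a,b)$ holds. By our assumptions and Lemma~\ref{l:distance}, Fact~\ref{f:cosplit} applies to these graphs. Split each part according to the two sides, and use the parts as colours. Any two parts $X,Y$ on opposite sides semi-induce a bi-cograph of height at most $h$.

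\smallskip\noindent\emph{Definable equivalences.}
Define equivalences $F_0\supseteq F_1\supseteq\cdots$ on $X\cup Y$, starting with the full relation. To obtain $F_{i+1}$, link $F_i$-equivalent vertices $x\in X$ and $y\in Y$ if they are adjacent (for even $i$) or non-adjacent (for odd $i$), and take connected components. If a class lies below an inner node of the tree, then after two steps each of its subclasses lies below a child of that node. So $F_{2h}$ is equality. Moreover, $x\in X$ and $y\in Y$ are adjacent exactly when the last $i$ with $x\mathrel{F_i}y$ is odd.

Each $F_i$ is defined by an existential formula that does not depend on $\fD$. Indeed, if this holds for $F_i$, then the links are existentially definable, and by Lemma~\ref{l:distance} their components have bounded diameter.

\smallskip\noindent\emph{A sparse graph.}
Form a graph $S(\fD)$ as follows. Start with $D\times\{0,1\}$, and join $(a,0)$ to $(a,1)$. For every choice of $R$, $X$, $Y$, and $i\le2h$, add one vertex for each class of $F_i$, adjacent to the members of that class. The class vertices are independent and all other vertices have bounded degree. So these graphs have bounded degeneracy.

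They also have no long induced paths. Given such a path, mark its vertices in $D\times\{0,1\}$. Colour each of them by the kind of step that follows it: either a step to its other copy, or a step through a class of a named equivalence. Since the path is induced, a class on it has no marked members other than its neighbours on the path. The consecutive marked vertices are therefore joined by an existential formula, and Lemma~\ref{l:distance} bounds their number.

\smallskip\noindent\emph{The hierarchy.}
Graphs of bounded degeneracy without long induced paths have bounded tree-depth~\cite[Proposition~6.4]{NO12}. This gives a bounded hierarchy for $S(\fD)$. In an elimination forest, relate vertices that are equal or share their ancestor at a given depth, and label each vertex by its depth and its adjacency to its ancestors.

Now $\fD$ is defined on $D\times\{0\}$ by fixed first-order formulas in a bounded colouring of $S(\fD)$. Add these colours to the labels. By Lemma~\ref{l:prune} and back-and-forth, for a suitable fixed $m$ the formulas do not distinguish similar pairs. The equivalences and refined labels, restricted to $D\times\{0\}$, thus form a bounded hierarchy for $\fD$.
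\end{proof}

\paragraph*{Proof of the negative half of Theorem~\ref{thm:fmp}.}
If $\cK$ is not nested, then Lemma~\ref{l:nested} leaves two cases. In both, existential quantifiers are guarded by fresh predicates where necessary.

Suppose that $\cK$ defines paths. Take the colours and flat constraints of Lemma~\ref{l:pathcounter}. Let $\phi$ say that some zero element has colour $C_0$, and that every element of colour $C_0$, $C_1$, or $C_2$ has an $\inc$-successor. By compactness, some background contains an infinite path $v_0,v_1,\dots$, and this gives a model. In any model, the constraints force a sequence of successors starting from a zero element to have distinct data values.

Suppose that $\cK$ has half-graphs for $R$. With two colours $A$ and $B$, take the constraint
\[
\bot\leftarrow A(x),\,A(x'),\,B(y),\,B(y'),\,R(x,y),\,R(x',y'),\,\neg R(x,y'),\,\neg R(x',y)
\]
and the sentence
\[
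\exists x\,A(x)\;\wedge\;\forall x\,\big(A(x)\to\exists y\,(B(y)\wedge R(x,y))\big)\;\wedge\;\forall y\,\big(B(y)\to\exists x\,(A(x)\wedge\neg R(x,y))\big).
\]
By compactness, some background has elements $a_i,b_i$ for $i\in\N$ with $R(a_i,b_j)\Leftrightarrow i\le j$. Colouring them $A$ and $B$, respectively, gives a model. In any model, the constraint says that the sets $\{y\in B\mid R(x,y)\}$, for $x\in A$, form a chain. In a finite model, this chain would have a least member, which is non-empty. Any element of it violates the last conjunct.\qed

\section{Related Work}\label{sec:related}

\paragraph*{Unrestricted distinguished symbols.}
The closest work is that of Fiuk~\cite{Fiu26a}. It proves the positive halves of our theorems for nested equivalences, without constraints, and it gives tight complexity bounds, which our method does not. Fiuk~\cite{Fiu26b} later proved decidability and the finite model property for Maslov's class $\overline{\rm K}$ with one equivalence. That class is incomparable with the guarded fragment. For two-variable logic with equality, nested equivalences and nested total preorders are studied in~\cite{FKM25}.

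\paragraph*{Concrete domains.}
Description logics admit data from a wide range of domains~\cite{LM07}, and guarded logics admit transitive relations and orders under suitable guardedness conditions~\cite{ABBV18}. Those formalisms compare the values of elements that are already connected by free relations. In our setting a sentence may require witnesses for \emph{all} pairs in a data relation, as the workflow example does.

\paragraph*{Well-quasi-orders.}
The link between labelled well-quasi-orders and countable categoricity is due to Pouzet~\cite{Pou72}. Lasota~\cite{Las16} proposed labelled well-quasi-ordering as the boundary of decidability for Petri nets over homogeneous data. Theorem~\ref{thm:main} finds the same boundary for a satisfiability problem, without assuming homogeneity. It has been conjectured that every hereditary graph class that is not labelled wqo defines paths~\cite[Conjecture~3]{DL26}. We do not rely on this conjecture; Lemma~\ref{l:patterncounter} handles the case that our other arguments leave open.

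\section{Concluding Remarks}\label{sec:remarks}

\paragraph*{Uniformity.}
The procedure of Section~\ref{sec:upper} depends on $\cK$ only through $T_0$ and the clique-width bound. The bound can be computed from $T_0$. Deleting an element of $\fD$ lowers the rank-width of $G(\fD)$ by at most $|I|$. So $w$ bounds the rank-width of all these graphs exactly when none of them has rank-width greater than $w$ and at most $w+|I|$. This is decidable, because rank-width at most $w$ is effectively definable in MSO with a parity predicate, and that logic is decidable on graphs of bounded rank-width~\cite{CO07,CE12}. A bound on rank-width yields a computable bound on clique-width~\cite{OS06}. Thus one algorithm handles every input $(T_0,\phi,\Pi)$ in which the finite models of $T_0$ are labelled wqo. In particular, the number of nested relations may be part of the input, as in~\cite{Fiu26a}.

\paragraph*{Open problems.}
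We have not determined whether finite satisfiability is decidable over every labelled wqo domain. Nor do we know whether flat constraints always suffice in Theorem~\ref{thm:main}; our proof needs recursion only for the counters built from patterns. Finally, the classification concerns data relations of arity at most two. Lemmas~\ref{l:types}--\ref{l:ae} do not use this restriction, but the test for $(\dagger)$ and the graph-theoretic arguments do.

\begin{thebibliography}{99}\small

\bibitem{ABBV18} A.~Amarilli, M.~Benedikt, P.~Bourhis, and M.~Vanden Boom. Query answering with transitive and linear-ordered data. \emph{J. Artif. Intell. Res.} 63, 2018.

\bibitem{ABN98} H.~Andr\'eka, J.~van Benthem, and I.~N\'emeti. Modal languages and bounded fragments of predicate logic. \emph{J. Philos. Logic} 27, 1998.

\bibitem{BC23} R.~Brignall and D.~Cocks. A framework for minimal hereditary classes of graphs of unbounded clique-width. \emph{SIAM J. Discrete Math.} 37, 2023.

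\bibitem{CE12} B.~Courcelle and J.~Engelfriet. \emph{Graph Structure and Monadic Second-Order Logic}. Cambridge University Press, 2012.

\bibitem{CO07} B.~Courcelle and S.~Oum. Vertex-minors, monadic second-order logic, and a conjecture by Seese. \emph{J. Combin. Theory Ser. B} 97, 2007.

\bibitem{DL26} M.~Dumas and A.~Lopez. Well-quasi-ordered classes of bounded clique-width. In \emph{LICS}, 2026. Theorem numbers refer to arXiv:2601.18571.

\bibitem{DMT26} J.~Duron, N.~M\"ahlmann, and S.~Toru\'nczyk. Hereditary 2-WQO graph classes have bounded clique-width. arXiv:2607.10939, 2026.

\bibitem{Fiu26a} O.~Fiuk. The guarded fragment with nested equivalences. In \emph{LICS}, 2026. arXiv:2605.15072.

\bibitem{Fiu26b} O.~Fiuk. Maslov's class K with equivalence. arXiv:2610.06493, 2026.

\bibitem{FKM25} O.~Fiuk, E.~Kiero\'nski, and V.~Michielini. Two-variable logic for hierarchically partitioned and ordered data. arXiv:2512.09508, 2025.

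\bibitem{GH15} J.~Gajarsk\'y and P.~Hlin\v{e}n\'y. Kernelizing MSO properties of trees of fixed height, and some consequences. \emph{Log. Methods Comput. Sci.} 11, 2015.

\bibitem{GHNOO19} R.~Ganian, P.~Hlin\v{e}n\'y, J.~Ne\v{s}et\v{r}il, J.~Obdr\v{z}\'alek, and P.~Ossona de Mendez. Shrub-depth: capturing height of dense graphs. \emph{Log. Methods Comput. Sci.} 15, 2019.

\bibitem{GMV99} H.~Ganzinger, C.~Meyer, and M.~Veanes. The two-variable guarded fragment with transitive relations. In \emph{LICS}, 1999.

\bibitem{Gra99} E.~Gr\"adel. On the restraining power of guards. \emph{J. Symbolic Logic} 64, 1999.

\bibitem{Hod93} W.~Hodges. \emph{Model Theory}. Cambridge University Press, 1993.

\bibitem{KR21} E.~Kiero\'nski and S.~Rudolph. Finite model theory of the triguarded fragment and related logics. In \emph{LICS}, 2021.

\bibitem{Kru60} J.~B.~Kruskal. Well-quasi-ordering, the tree theorem, and Vazsonyi's conjecture. \emph{Trans. Amer. Math. Soc.} 95, 1960.

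\bibitem{Las16} S.~Lasota. Decidability border for Petri nets with data: WQO dichotomy conjecture. In \emph{Petri Nets}, 2016.

\bibitem{LM07} C.~Lutz and M.~Mili\v{c}i\'c. A tableau algorithm for description logics with concrete domains and general TBoxes. \emph{J. Automat. Reason.} 38, 2007.

\bibitem{NO12} J.~Ne\v{s}et\v{r}il and P.~Ossona de Mendez. \emph{Sparsity: Graphs, Structures, and Algorithms}. Springer, 2012.

\bibitem{OPS22} P.~Ossona de Mendez, M.~Pilipczuk, and S.~Siebertz. Transducing paths in graph classes with unbounded shrubdepth. arXiv:2203.16900, 2022.

\bibitem{OS06} S.~Oum and P.~Seymour. Approximating clique-width and branch-width. \emph{J. Combin. Theory Ser. B} 96, 2006.

\bibitem{Pou72} M.~Pouzet. Un bel ordre d'abritement et ses rapports avec les bornes d'une multirelation. \emph{C. R. Acad. Sci. Paris S\'er. A-B} 274, 1972.

\bibitem{RS18} S.~Rudolph and M.~\v{S}imkus. The triguarded fragment of first-order logic. In \emph{LPAR}, 2018.

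\bibitem{ST04} W.~Szwast and L.~Tendera. The guarded fragment with transitive guards. \emph{Ann. Pure Appl. Logic} 128, 2004.

\end{thebibliography}

\end{document}
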